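# Worst-Case Wald Coverage under Variance-Aware UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald intervals computed after variance-aware UCB can miss their nominal level when the pull counts are unstable, but in which direction, and by how much? We answer this for any fixed number of arms. The bounded reward laws and the target coefficients may both change with the horizon, provided the effective sample sizes diverge. For a target with nonnegative coefficients, such as the value of a randomized policy, the ordinary Wald lower confidence bound is always asymptotically valid. For an arbitrary target, the one-sided error at critical value $z$ exceeds its nominal value by at most $e^{-z^2/2}/4$, and this is the exact supremum over instances and numbers of arms. The worst-case coverage of the two-sided 95% interval lies between 91.8% and 92.1%. The one-sided protection also has a finite-sample form: for nonnegative coefficients, the upper-tail inequalities of Hoeffding and Bernstein hold at the realized counts with their fixed-design constants, for every horizon and every number of arms. The proofs use (i) an approximation of all counts by decreasing functions of one Gaussian variable, and (ii) a coupling of exponential tilts under which at most one count vector reproduces itself.

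## 1 Introduction

Consider an analyst who receives data from a bandit experiment and reports the usual Wald interval for a linear combination of the arm means. If each pull count is asymptotic to a deterministic sequence, a property called stability, the interval has the intended coverage [2, 4].

Fan, Han, Lv, Xu and Zhou [1] showed that a two-armed variance-aware UCB policy can be unstable. The Wald statistic then remains Gaussian for each fixed coefficient vector, but not uniformly over coefficient vectors. Their nonstandard limits have negative mean, and they arise in evaluating a policy that rarely uses one of the arms.

This does not tell the analyst how much coverage can be lost. A negative mean controls neither tail probability, and with more arms the effects of several random counts might accumulate. We therefore ask two questions:

1. *Direction:* Can one endpoint of the Wald interval be trusted without stability?
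2. *Size:* What is the largest possible coverage error, and does it grow with the number of arms?

### 1.1 Model and policy

We use the model of [1] with $K\ge2$ arms. Arm $a$ supplies i.i.d. rewards $X_{a,1},X_{a,2},\dots$ in $[0,1]$ with mean $\mu_a$ and variance $\sigma_a^2>0$, independently of the other arms. The laws may depend on the horizon $T>K$. Put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Several arms may be optimal.

Let $\bar X_{a,n}$ and $\hat\sigma^2_{a,n}$ be the mean and variance (with divisor $n$) of the first $n$ rewards, and let $S_{a,n}=n(\bar X_{a,n}-\mu_a)$. With $c_T=\rho\log T$ for a fixed $\rho>1$, the index is

$$
\mathrm{UCB}_a(n)=\bar X_{a,n}+\hat B_a(n),\qquad \hat B_a(n)=\hat\sigma_{a,n}\sqrt{\frac{c_T}{n}}\vee\frac{c_T}{n}.
$$

After one pull of each arm, the policy always pulls the arm whose current index is largest. Ties go to the smallest label. The final counts are $n_{a,T}$.

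For deterministic $u\in\mathbb R^K\setminus\{0\}$, set

$$
\theta_T(u)=\sum_a u_a\mu_a,\qquad \hat\theta_T(u)=\sum_a u_a\bar X_{a,n_{a,T}},\qquad
W_T(u)=\frac{\hat\theta_T(u)-\theta_T(u)}{\big(\sum_a u_a^2\hat\sigma^2_{a,n_{a,T}}/n_{a,T}\big)^{1/2}},
$$

with $W_T(u)=0$ if the denominator vanishes. At critical value $z$, the Wald lower bound fails when $W_T(u)>z$, and the upper bound fails when $W_T(u)<-z$. We write $u\ge0$ for a nonzero vector with nonnegative coordinates. Values of randomized policies are of this form.

A sequence of reward laws, with $K$ fixed, is *admissible* if it satisfies the effective-sample-size condition of [1]:

$$
n_{a,T}\sigma_a^2\xrightarrow{p}\infty,\qquad a=1,\dots,K. \tag{1.1}
$$

### 1.2 Overview of the results

**Direction of the error.** For every admissible sequence, Theorem 3.3 gives

$$
\limsup_T\ \sup_{u\ge0}\ \mathbb P\{W_T(u)>z\}\le\bar\Phi(z),
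$$

where $\bar\Phi=1-\Phi$ is the standard normal tail. Lower confidence bounds for policy values thus need neither stability nor a correction.

**Size of the error.** Theorems 3.3 and 3.4 together show that, for $z>0$,

$$
\sup_{K}\ \sup_{\text{admissible}}\ \limsup_T\ \sup_{u\ne0}\ \mathbb P\{W_T(u)<-z\}=\bar\Phi(z)+\tfrac14e^{-z^2/2}. \tag{1.2}
$$

A nominal 2.5% error can become 6.16%, and no more. The right side of (1.2) is known from clinical trials. It is the error achieved by an experimenter who chooses a second-stage sample size in order to force a rejection [12]. Variance-aware UCB is never worse than this experimenter, and on suitable instances it imitates the experimenter arbitrarily well.

**Finite horizons.** Theorem 4.1 shows that, for $u\ge0$, the fixed-design Hoeffding and Bernstein bounds on $\hat\theta_T(u)-\theta_T(u)$ remain true at the random counts. Here $K$ and $T$ are arbitrary, and (1.1) is not needed.

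### 1.3 Related work

**Stability and its failure.** Stability-based inference originates with Lai and Wei [2] and was developed for canonical UCB in [3, 4, 5]. Chen and Lu [6] obtain joint Gaussian limits for UCB counts and sample means. Instability of minimax-optimal policies is studied in [7, 8].

The closest work is [1]. We borrow its concentration estimates and its idea of normalizing an arm by a random count that is independent of that arm's rewards. Its Proposition 2.6 and Corollary 3.5 are two-arm precursors of our Proposition 2.1 and Theorem 3.1. It does not bound the coverage error or give the error a sign.

**Bias.** Nie et al. [9] and Shin, Ramdas and Rinaldo [10] deduce negative bias from monotonicity of the sampling rule. Wang, Chen and Lu [11] compute the leading bias under stable index policies. We also rely on monotonicity, but use it to control tail probabilities of a statistic that combines several arms.

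**Sample-size reassessment.** The expression in (1.2), and the two-stage rule that attains it, are due to Proschan and Hunsberger [12]. Graf et al. [13] study worst-case inflation in multi-arm trials. Our contribution to (1.2) is to reduce a fully sequential $K$-armed policy to the two-stage problem, and to show that this fixed policy can realize the extremal rule. The Gaussian calculations use ideas of Plackett [14] and Slepian [15].

**Finite-sample bounds.** Time-uniform inequalities [16, 17] cover both tails under every policy. Their thresholds contain iterated logarithms, and the multi-arm thresholds of [17] grow with the number of arms. Theorem 4.1 removes both costs for one tail under the present policy.

**Asymptotic notation.** Limits are as $T\to\infty$, and $O_{\mathbb P}$, $o_{\mathbb P}$ have their usual meanings. We write $\phi$ for the standard normal density and $\|\cdot\|$ for the Euclidean norm.

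**Organization.** Section 2 approximates the counts, and Section 3 derives the coverage bounds. Section 4 treats finite horizons. Section 5 evaluates the constants, and Section 6 lists what remains open. All proofs are in the appendices.

## 2 Allocation with several arms

### 2.1 Balancing counts

Let $B_a(n)=\sigma_a\sqrt{c_T/n}\vee c_T/n$. For $x>0$, the population index $\mu_a+B_a(n)$ equals $\mu^*+x$ at the count

$$
N_a(x)=\frac{c_T\sigma_a^2}{(\Delta_a+x)^2}\vee\frac{c_T}{\Delta_a+x}.
$$

The total $N(x)=\sum_aN_a(x)$ decreases continuously and strictly from $\infty$ to $0$. Let $x_T^\star$ solve $N(x_T^\star)=T$. The balancing counts are $n^\star_{a,T}=N_a(x_T^\star)$.

By passing to a subsequence, we may assume that

$$
n^\star_{a,T}/T\to\lambda_a,\qquad a=1,\dots,K. \tag{2.1}
$$

We call the arms in $\mathcal L=\{a:\lambda_a>0\}$ *large*.

### 2.2 One random variable governs the counts

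A standardized mean error $\zeta$ on a large arm changes the number of pulls it demands by about $2\zeta n^\star_{a,T}/\sqrt{c_T}$. The other arms feel these errors only through the total change in the remaining budget. This suggests defining

$$
v=\frac{\lambda}{\|\lambda\|},\qquad \kappa_T=\frac{2\|\lambda\|T}{\sqrt{c_T}},\qquad
Y_T=\sum_{a\in\mathcal L}v_a\frac{S_{a,\lceil n^\star_{a,T}\rceil}}{\sigma_a\lceil n^\star_{a,T}\rceil^{1/2}}.
$$

For $y<T/\kappa_T$, let $x_T(y)$ solve $N(x_T(y))=T-\kappa_Ty$, and put $m_{a,T}(y)=N_a(x_T(y))$. Each $m_{a,T}$ is deterministic and decreasing. Its values for $y\ge T/\kappa_T$ are immaterial, since $T/\kappa_T\to\infty$.

**Proposition 2.1.** *Suppose (2.1) holds and $T\sigma_a^2\to\infty$ for $a\in\mathcal L$. Then $Y_T\Rightarrow N(0,1)$ and*

$$
\frac{n_{a,T}}{m_{a,T}(Y_T)}\xrightarrow{p}1,\qquad a=1,\dots,K.
$$

The proof is in Appendix A. The main difficulty is that $m_{a,T}(y)$ can change by a power of $T$ over a vanishing interval of $y$. We show that such rapid changes occupy a set of small Lebesgue measure, which $Y_T$ avoids with high probability.

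## 3 Wald coverage for linear targets

### 3.1 Reduction to a two-stage statistic

For a nonincreasing function $\omega:\mathbb R\to[0,1]$, define

$$
W_\omega=\omega(Y)\,Y+\sqrt{1-\omega(Y)^2}\;G,\qquad Y,G\overset{\rm iid}{\sim}N(0,1).
$$

This is the $z$-statistic of a two-stage experiment in which a higher first-stage result leads to a larger second stage.

Given deterministic coefficients $u_T\ne0$, let

$$
w_{a,T}(y)=\begin{cases}u_{a,T}\sigma_a/\sqrt{n^\star_{a,T}},&a\in\mathcal L,\\ u_{a,T}\sigma_a/\sqrt{m_{a,T}(y)},&a\notin\mathcal L,\end{cases}
\qquad \omega_T(y)=\frac{|v\cdot w_T(y)|}{\|w_T(y)\|},
$$

and set $\omega_T(y)=0$ for $y\ge T/\kappa_T$. Since $v$ is supported on $\mathcal L$, the product $v\cdot w_T(y)$ does not depend on $y$. The denominator is nondecreasing, so $\omega_T$ is nonincreasing.

Let $\varsigma_T=1$ if $v\cdot w_T\ge0$, and $\varsigma_T=-1$ otherwise. In particular, $\varsigma_T=1$ whenever $u_T\ge0$.

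**Theorem 3.1.** *Under (1.1) and (2.1), for every deterministic sequence $u_T\neq0$,*

$$
\sup_z\big|\mathbb P\{W_T(u_T)\le z\}-\mathbb P\{\varsigma_TW_{\omega_T}\le z\}\big|\longrightarrow0.
$$

The number of arms now enters only through the shape of $\omega_T$. Monotonicity gives an exact formula for the resulting error.

**Lemma 3.2.** *Let $\omega$ be nonincreasing, and put $t(s)=\sup\{y:\omega(y)>\sin s\}\in[-\infty,\infty]$. With $\phi(\pm\infty)=0$,*

$$
\mathbb P(W_\omega\le z)=\Phi(z)+\phi(z)\int_0^{\pi/2}\phi\Big(\frac{t(s)-z\sin s}{\cos s}\Big)\,ds. \tag{3.1}
$$

### 3.2 Uniform coverage bounds

The integrand in (3.1) lies between $0$ and $\phi(0)$. The first bound gives the direction of the error, and the second gives its size.

**Theorem 3.3.** *For every $K$ and every admissible sequence, there is a sequence $\epsilon_T\to0$ with the following properties.*

*(i) For all $u\ge0$ and $z\in\mathbb R$,*

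$$
\mathbb P\{W_T(u)>z\}\le\bar\Phi(z)+\epsilon_T.
$$

*(ii) For all $u\ne0$ and $z\in\mathbb R$,*

$$
|\mathbb P\{W_T(u)\le z\}-\Phi(z)|\le\tfrac14e^{-z^2/2}+\epsilon_T.
$$

*(iii) For all $u\neq0$ and $z>0$, with $q=2z/\sqrt e$,*

$$
\mathbb P\{|W_T(u)|>z\}\le2\bar\Phi(z)+\frac{e^{-z^2/2}}{2\pi}\Big\{\arctan q+\frac q2\log(1+q^{-2})\Big\}+\epsilon_T.
$$

### 3.3 Sharpness

By (3.1), the probability of $W_\omega<-z$ is largest when $t(s)=-z\sin s$, that is, when $\omega(y)=-y/z$ on $(-z,0)$. The policy cannot choose this function. It has to emerge from the gaps and variances.

We use one noisy arm to generate $Y$ and one nearly deterministic optimal arm to generate $G$. The remaining arms do not enter the target. They absorb part of the budget that the noisy arm leaves, and so shape the way the optimal-arm count responds to $Y$.

**Theorem 3.4.** *Let $u_T=(1,4/c_T,0,\dots,0)$.*

*(i) For every $z>0$ and $\epsilon>0$, there are $K$ and an admissible sequence of two-point reward laws such that*

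$$
\begin{aligned}
\lim_T\mathbb P\{W_T(u_T)<-z\}&\ge\bar\Phi(z)+\tfrac14e^{-z^2/2}-\epsilon,\\
\lim_T\mathbb P\{|W_T(u_T)|>z\}&\ge2\bar\Phi(z)+e^{-z^2/2}\big\{\tfrac14-\tfrac12e^{2z^2}\bar\Phi(2z)\big\}-\epsilon.
\end{aligned}
$$

*(ii) For $K=2$ and every $t_0\in\mathbb R$, there is an admissible sequence with*

$$
W_T(u_T)\Rightarrow Y\mathbf 1\{Y<t_0\}+G\,\mathbf 1\{Y\ge t_0\}.
$$

**Remark 3.5.** Theorem 3.3 of [1] determines when the two-arm error $D_T=\sup_{u,z}|\mathbb P\{W_T(u)\le z\}-\Phi(z)|$ tends to zero. For $t_0=0$, the limit in (ii) is negative with probability $3/4$. Together with our Theorem 3.3(ii), this shows that the largest possible value of $\limsup_TD_T$ is exactly $1/4$. The extremal instance lies in the case $b=g=0$, $\tau_T\to\infty$ that [1] leaves open.

### 3.4 Corrected critical values

For $\alpha\in(0,1/2)$, let $z^*_\alpha>0$ solve $\bar\Phi(z)+e^{-z^2/2}/4=\alpha$. By (1.2), this is the smallest constant that gives one-sided level $\alpha$ for all $K$, all admissible sequences and all targets.

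The correction need not be applied to every data set. Following a thresholding device familiar from [19], define

$$
\hat E_T=\frac{\sqrt{c_T}}{T}\sum_an_{a,T}\frac{\min_b\hat B_b(n_{b,T})}{\hat B_a(n_{a,T})},\qquad
\hat z_\alpha=\begin{cases}\Phi^{-1}(1-\alpha),&\hat E_T>c_T^{1/4},\\ z_\alpha^*,&\text{otherwise.}\end{cases}
$$

**Corollary 3.6.** *For every admissible sequence, $\limsup_T\sup_{u\ne0}\mathbb P\{W_T(u)<-\hat z_\alpha\}\le\alpha$. If the reward laws do not depend on $T$, then $\hat z_\alpha=\Phi^{-1}(1-\alpha)$ with probability tending to one.*

The results of this section are proved in Appendix B.

## 4 One-sided bounds at finite horizons

The approximations above are driven by powers of $\log T$, so they may take effect slowly. The protection of the upper tail does not depend on them.

**Theorem 4.1.** *For every $K$ and $T>K$, all reward laws in the model, every $u\ge0$ and every $x>0$,*

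$$
\mathbb P\bigg\{\hat\theta_T(u)-\theta_T(u)>\sqrt{\frac x2\sum_a\frac{u_a^2}{n_{a,T}}}\bigg\}\le e^{-x}, \tag{4.1}
$$

$$
\mathbb P\bigg\{\hat\theta_T(u)-\theta_T(u)>\sqrt{2x\sum_a\frac{u_a^2\sigma_a^2}{n_{a,T}}}+\frac x3\max_a\frac{u_a}{n_{a,T}}\bigg\}\le e^{-x}. \tag{4.2}
$$

Inequality (4.1) gives a lower confidence bound that can be computed from the data. Inequality (4.2) has the scale of the Wald statistic.

The usual obstacle to such bounds is that the best exponential tilt depends on the unknown final counts. We give each possible count vector its own tilt, and couple the tilted experiments through their quantiles. At most one count vector can then be the outcome of its own experiment, so summing over all count vectors costs nothing.

The argument applies to any fixed-horizon index that is nondecreasing in each of the arm's own rewards. The present index has this property because its bonus is a *maximum* of two terms. The standard deviation enters only when it is too large for its changes to outweigh those of the mean. A related fact underlies variance regularization in [18].

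For two Gaussian arms we can recover the normal quantile itself. Let $W_T^\circ(u)$ be the Wald statistic with the true variances in its denominator. The policy still uses the empirical variances.

**Proposition 4.2.** *Run the policy on two arms with $N(\mu_a,\sigma_a^2)$ rewards. For every $T\ge3$, $u\ge0$ and $z\in\mathbb R$,*

$$
\mathbb P\{W_T^\circ(u)>z\}\le\bar\Phi(z).
$$

Both results are proved in Appendix C.

## 5 Numerical illustration

Table 1 evaluates the formulas of Section 3; no simulation is involved. Ranges are rounded outward, and corrected critical values are rounded upward.

**Table 1.** Asymptotic worst cases over all numbers of arms and all admissible sequences.

| Nominal two-sided coverage | 90% | 95% | 99% |
|---|---|---|---|
| Usual critical value | 1.645 | 1.960 | 2.576 |
| Error of the lower bound, $u\ge0$ | 5% | 2.5% | 0.5% |
| One-sided error, arbitrary $u$ | 11.46% | 6.16% | 1.41% |
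| Two-sided coverage | 84.5–85.0% | 91.8–92.1% | 98.1–98.3% |
| Sharp one-sided critical value | 2.06 | 2.36 | 2.94 |
| Sufficient two-sided critical value | 1.87 | 2.18 | 2.79 |

The studentized arm means are jointly Gaussian in the limit (Appendix B.2), so Scheffé's method is also valid. At the 95% level it requires 2.45 for two arms and 4.28 for ten, whereas 2.18 suffices for every $K$. The finite-horizon coverages of 85.97% and 92.87% simulated in [1] are already close to the limiting worst cases.

## 6 Discussion

Instability under variance-aware UCB affects Wald inference through one monotone dependence on one Gaussian variable. As a result, lower bounds for policy values remain valid, and the loss on the other side has a sharp bound that is free of the number of arms.

Two constants remain undetermined. Equation (1.2) takes a supremum over $K$, and we have not found the exact value for a given $K$ when $z>0$. The worst two-sided coverage is only bracketed, although narrowly.

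The results of Section 3 keep $K$ fixed. Theorem 4.1 allows any $K$, but it gives a Chernoff bound in place of the normal tail. We do not know whether Proposition 4.2 extends to three or more arms.

## A Proofs for Section 2: Allocation with several arms

We drop the subscript $T$ from $c$, $\kappa$, $x^\star$, $n_a^\star$ and $m_a$. Facts (P1)–(P4) are stated in Appendix D. We repeatedly use

$$
R^{-1}B_a(n)\le B_a(Rn)\le R^{-1/2}B_a(n),\qquad R\ge1. \tag{A.1}
$$

### A.1 Index comparisons

Let $M_a(j)=\min_{i\le j}\mathrm{UCB}_a(i)$ and $\tau_a(x)=\inf\{n\ge1:\mathrm{UCB}_a(n)\le\mu^*+x\}$.

**Lemma A.1.** *(i) If $a\ne b$, $n_{a,T}>j\ge1$ and $n_{b,T}\le l$, then $M_a(j)\ge M_b(l)$, strictly if $b<a$.*

*(ii) If $\sum_a\tau_a(x)\le T$, then $n_{a,T}\ge\tau_a(x)$ for all $a$. If $\sum_a\tau_a(x)\ge T$, then $n_{a,T}\le\tau_a(x)$ for all $a$.*

*Proof.* Arm $a$ was selected while its index equaled $M_a(j)$. At that round arm $b$ had a count in $[1,l]$, and hence an index of at least $M_b(l)$. This and the tie rule give (i).

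If either claim in (ii) fails, there are arms with $n_{a,T}>\tau_a(x)$ and $n_{b,T}<\tau_b(x)$. Then (i) gives $\mu^*+x\ge M_a(\tau_a(x))\ge M_b(n_{b,T})>\mu^*+x$, a contradiction. ∎

### A.2 Passage times

**Lemma A.2.** *Let $x\in(0,1]$ be deterministic, possibly depending on $T$, with $m:=N_a(x)\le2T$. Then $\tau_a(x)/m=1+O_{\mathbb P}(c^{-1/2})$. If also $m(\Delta_a+x)/c\to\infty$, then*

$$
\frac{\tau_a(x)}m=1+\frac{2\{\zeta+o_{\mathbb P}(1)\}}{\sqrt c},\qquad \zeta=\frac{S_{a,\lceil m\rceil}}{\sigma_a\sqrt m}.
$$

*Proof.* Write $\tau=\tau_a(x)$ and $d=\Delta_a+x=B_a(m)$. Since $d\le2$, we have $m\ge c/2$. On the event in (P1), (A.1) gives $(1-\eta_T)^2m\le\tau\le(1+\eta_T)^2m+1$. Thus $\tau/m\xrightarrow{p}1$.

For $n\in\{\tau-1,\tau\}$, (P2), (P4) and $\zeta=O_{\mathbb P}(1)$ give

$$
\mathrm{UCB}_a(n)-\mu_a=B_a(n)+\frac{\sigma_a}{\sqrt m}\{\zeta+o_{\mathbb P}(1)\}+O_{\mathbb P}\Big(\frac{\sqrt c}m\Big).
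$$

The left side exceeds $d$ at $\tau-1$ and is at most $d$ at $\tau$. Also, $B_a(\tau-1)-B_a(\tau)=O_{\mathbb P}(1/m)$ by (A.1). Hence

$$
\frac{B_a(\tau)}{d}=1-\frac{\sigma_a}{d\sqrt m}\{\zeta+o_{\mathbb P}(1)\}+O_{\mathbb P}\Big(\frac{\sqrt c}{md}\Big).
$$

Both $\sigma_a/(d\sqrt m)$ and $\sqrt c/(md)$ are at most $c^{-1/2}$, so (A.1) yields the first claim.

If $md/c\to\infty$, then eventually $d=\sigma_a\sqrt{c/m}$, and $B_a(\tau)/d=\sqrt{m/\tau}$ with probability tending to one. The last remainder is then $o_{\mathbb P}(c^{-1/2})$, which gives the second claim. ∎

### A.3 Regularity of the count functions

Put $g_a(x)=xN_a(x)/(\Delta_a+x)$ and $E_T(y)=\kappa^{-1}\sum_ag_a(x_T(y))$.

**Lemma A.3.** *The function $E_T$ is 2-Lipschitz, and $|(\log m_a)'|\le2/E_T$ except at finitely many points. For every $\delta>0$, the set $\{y:E_T(y)\le\delta\}$ has Lebesgue measure at most $8K\delta$.*

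*Proof.* Away from at most one point, $N_a(x)$ is locally proportional to $(\Delta_a+x)^{-p}$ with $p\in\{1,2\}$. There,

$$
-xN_a'=p\,g_a,\qquad |xg_a'|=g_a\Big|1-\frac{(p+1)x}{\Delta_a+x}\Big|\le2g_a .
$$

For $y=(T-N(x))/\kappa$, it follows that

$$
\frac{dy}{d\log x}\ge E_T,\qquad \Big|\frac{dE_T}{d\log x}\Big|\le2E_T,\qquad \Big|\frac{d\log N_a}{d\log x}\Big|\le2 .
$$

This proves the first two claims.

Let $I=\{x:\sum_ag_a(x)\le\delta\kappa\}$. The measure in question equals $\kappa^{-1}\sum_a\mathrm{Leb}(N_a(I))$. If $x\in I$ and $x\ge\Delta_a$, then $N_a(x)\le2g_a(x)\le2\delta\kappa$. If $x\in I$ and $x<\Delta_a$, then

$$
0\le N_a(0+)-N_a(x)\le N_a(x)\{(1+x/\Delta_a)^2-1\}\le6g_a(x)\le6\delta\kappa .
$$

Hence $\mathrm{Leb}(N_a(I))\le8\delta\kappa$. ∎

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which $E_T\to E$ locally uniformly, where $E$ is either finite and Lipschitz or identically $\infty$. We call such a subsequence *regular*.

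Along a regular subsequence, Lemma A.3 shows that the open set $\mathcal O=\{E>0\}$ has full Lebesgue measure. On each compact interval in $\mathcal O$, the functions $\log m_a$ have a common Lipschitz constant for all large $T$.

### A.4 Proof of Proposition 2.1

The Lindeberg theorem gives $Y_T\Rightarrow N(0,1)$.

All the $m_a$ move in the same direction, so $|m_a(y)-n_a^\star|\le\kappa|y|$. For $|y|\le c^{1/4}$ this bound is $o(T)$. Moreover, some arm then has $m_a(y)\ge T/(2K)$, so $x_T(y)\le\max_aB_a(T/(2K))\to0$. Lemma A.2 therefore applies at these levels.

It suffices to work along a regular subsequence on which $T(\Delta_a+x^\star)/c$ converges in $[0,\infty]$ for each $a\in\mathcal L$.

*Case 1: the limit is finite for some $a\in\mathcal L$.* An optimal arm has balancing count at most $T$, so $x^\star\ge c/T$. Hence $\Delta_a=O(x^\star)$.

Take $y=\pm c^{1/4}$. Since $m_a(y)/n_a^\star\to1$, (A.1) gives $(\Delta_a+x_T(y))/(\Delta_a+x^\star)\to1$, and therefore $x_T(y)/x^\star\to1$. Thus $m_b(\pm c^{1/4})/n_b^\star\to1$ for every arm $b$. By Lemma A.2,

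$$
\sum_b\tau_b(x_T(\pm c^{1/4}))=T\mp\kappa c^{1/4}+O_{\mathbb P}(\kappa).
$$

Lemma A.1(ii) now gives $n_{b,T}/n_b^\star\xrightarrow{p}1$. Monotonicity gives $m_b(Y_T)/n_b^\star\xrightarrow{p}1$ as well, which proves the claim.

*Case 2: all the limits are infinite.* Fix $y$. The second part of Lemma A.2 applies to each large arm, and (P4) lets us replace $m_a(y)$ by $n_a^\star$ in $\zeta$. Every other arm has $m_a(y)=o(T)$, so $\tau_a(x_T(y))-m_a(y)=o_{\mathbb P}(\kappa)$. Summing over the arms gives

$$
\sum_a\tau_a(x_T(y))=T+\kappa\{Y_T-y+o_{\mathbb P}(1)\}.
$$

The limit law of $Y_T$ has no atoms. For fixed $y<y'$, Lemma A.1(ii) therefore shows that, outside an event of vanishing probability,

$$
y\le Y_T\le y'\quad\Longrightarrow\quad\tau_a(x_T(y'))\le n_{a,T}\le\tau_a(x_T(y)).
$$

The two bounds are $m_a(y')\{1+o_{\mathbb P}(1)\}$ and $m_a(y)\{1+o_{\mathbb P}(1)\}$.

Given $\epsilon>0$, choose finitely many compact intervals in $\mathcal O$ whose union has Gaussian measure at least $1-\epsilon$, and on each of which $\log m_a$ eventually varies by at most $\epsilon$. Then

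$$
\limsup_T\mathbb P\{|\log(n_{a,T}/m_a(Y_T))|>2\epsilon\}\le\epsilon .
$$

This completes the proof. ∎

## B Proofs for Section 3: Wald coverage

### B.1 Proof of Lemma 3.2

For $0\le s<\pi/2$, let $f(s,y)=\Phi((z-y\sin s)/\cos s)$. For $y\ne z$, this extends continuously to $f(\pi/2,y)=\mathbf 1\{y<z\}$. Conditioning on $Y$ gives

$$
\mathbb P(W_\omega\le z)=\mathbb Ef(\arcsin\omega(Y),Y),\qquad f(0,y)=\Phi(z).
$$

Put $r=(y-z\sin s)/\cos s$. The identity $y^2+(z-y\sin s)^2/\cos^2s=z^2+r^2$ gives

$$
\phi(y)\,\partial_sf(s,y)=-\phi(z)\frac{r\,\phi(r)}{\cos s}=\phi(z)\,\partial_y\phi(r).
$$

The integral over $y$ of its absolute value is $2\phi(z)\phi(0)$, so Fubini's theorem applies. Up to its endpoint, the set $\{y:\arcsin\omega(y)>s\}$ is $(-\infty,t(s))$. Hence

$$
\mathbb P(W_\omega\le z)-\Phi(z)=\phi(z)\int_0^{\pi/2}\int_{-\infty}^{t(s)}\partial_y\phi(r)\,dy\,ds,
$$

which is (3.1). In particular, $W_\omega$ has a continuous distribution function. ∎

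### B.2 Proof of Theorem 3.1

Condition (1.1) implies $T\sigma_a^2\to\infty$, so Proposition 2.1 applies. It suffices to work along a regular subsequence on which $\varsigma_T=\varsigma$ is constant.

*The studentized errors.* Let $k_a=\lceil n_a^\star\rceil$ for $a\in\mathcal L$ and $k_a=\lceil m_a(Y_T)\rceil$ otherwise. Then $n_{a,T}/k_a\xrightarrow{p}1$ and $k_a\sigma_a^2\xrightarrow{p}\infty$. Set $\zeta_{a,T}=S_{a,k_a}/(\sigma_a\sqrt{k_a})$, so that $Y_T=v\cdot\zeta_T$.

Condition on the reward sequences of the large arms. For $a\notin\mathcal L$, the counts $k_a$ are then fixed and the variables $\zeta_{a,T}$ are independent. By the Berry–Esseen theorem, each is within Kolmogorov distance $C/(\sigma_a\sqrt{k_a})\xrightarrow{p}0$ of $N(0,1)$. Together with the central limit theorem for the large arms, this gives $\zeta_T\Rightarrow\zeta\sim N(0,I_K)$.

By (P3) and (P4), the latter applied conditionally when $a\notin\mathcal L$, the studentized error of arm $a$ is $\zeta_{a,T}+o_{\mathbb P}(1)$.

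*The weights.* By (P3) and Proposition 2.1,

$$
u_{a,T}\hat\sigma_{a,n_{a,T}}/\sqrt{n_{a,T}}=w_{a,T}(Y_T)\{1+o_{\mathbb P}(1)\}.
$$

With $e_T=w_T/\|w_T\|$, we conclude that

$$
W_T(u_T)=e_T(v\cdot\zeta_T)\cdot\zeta_T+o_{\mathbb P}(1).
$$

The functions $e_T$ are equicontinuous on compact intervals in $\mathcal O$, because the functions $\log m_a$ are. Along a further subsequence, $e_T\to e$ locally uniformly on $\mathcal O$. The variable $Y=v\cdot\zeta$ lies in $\mathcal O$ almost surely. The extended continuous mapping theorem therefore gives $W_T(u_T)\Rightarrow e(Y)\cdot\zeta$.

*The limit.* On $\mathcal O$ we have $\omega_T\to\omega:=\varsigma\,v\cdot e$, and $\omega$ extends to a nonincreasing function on $\mathbb R$. Given $Y$, the variable $e(Y)\cdot\zeta$ is normal with mean $\varsigma\omega(Y)Y$ and variance $1-\omega(Y)^2$. It thus has the law of $\varsigma W_\omega$.

Also, $W_{\omega_T}\to W_\omega$ almost surely. Both distribution functions in the theorem converge to the same continuous limit, so their difference tends to zero uniformly. ∎

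### B.3 Proof of Theorem 3.3

By Lemma 3.2,

$$
0\le\mathbb P(W_\omega\le z)-\Phi(z)\le\frac\pi2\phi(0)\phi(z)=\frac14e^{-z^2/2}.
$$

Thus (i) holds exactly for $W_\omega$, and (ii) holds exactly for $\pm W_\omega$. The lemma also gives

$$
\mathbb P(|W_\omega|>z)-2\bar\Phi(z)=\phi(z)\int_0^{\pi/2}\Big\{\phi\Big(\frac{t(s)+z\sin s}{\cos s}\Big)-\phi\Big(\frac{t(s)-z\sin s}{\cos s}\Big)\Big\}ds. \tag{B.1}
$$

The two arguments differ by $2z\tan s$, and $|\phi'|\le\phi(0)/\sqrt e$. The integrand is therefore at most $\phi(0)\min\{1,q\tan s\}$. Since

$$
\int_0^{\pi/2}\min\{1,q\tan s\}\,ds=\arctan q+\frac q2\log(1+q^{-2}),
$$

(iii) holds exactly for $\pm W_\omega$.

If the theorem failed, one of its inequalities would be violated by a fixed amount along some sequence $(u_T,z_T)$. Passing to a subsequence that satisfies (2.1) would contradict Theorem 3.1. ∎

### B.4 Proof of Theorem 3.4

*The instances.* Fix $t_0\in\mathbb R$, an integer $J\ge0$, and $\beta_j,\delta_j>0$ for $1\le j\le J$. Let $K=J+2$, $\kappa=2T/\sqrt c$ and $h=T^{-1/2}c^{-1/3}$. Arm $a$ pays $\frac12-\Delta_a\pm\sigma_a$ with equal probabilities, where

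$$
\begin{aligned}
\Delta_1&=0,&\sigma_1^2&=T^{-1/2}c^{-2/3},\\
\Delta_2&=\tfrac14\sqrt{c/(T-\kappa t_0)},&\sigma_2^2&=\tfrac1{16},\\
\Delta_{2+j}&=\delta_jh,&\sigma_{2+j}^2&=\beta_j\kappa h^2/c=2\beta_jc^{-13/6}.
\end{aligned}
$$

These rewards lie in $[0,1]$ for all large $T$.

For $x=O(T^{-1/2})$, every arm $a\ge2$ eventually has $\sigma_a^2>\Delta_a+x$. Hence

$$
N_2(x)=T-\kappa\{t_0+4\sqrt T\,x+o(1)\},\qquad N_{2+j}(x)=\frac{\kappa\beta_j}{(\delta_j+x/h)^2}. \tag{B.2}
$$

If also $x\ge rh$ for a fixed $r>0$, then eventually $x>\sigma_1^2$, and $N_1(x)=c/x=o(\kappa)$.

*Admissibility.* For fixed $M>0$, these formulas give $N(M/\sqrt T)=T-\kappa\{t_0+4M+o(1)\}$. The solution of $N(x)=T-\kappa y$ is therefore $O(T^{-1/2})$ for every fixed $y$. In particular $n_2^\star/T\to1$, so $\mathcal L=\{2\}$ and $\kappa$ agrees with its definition in Section 2.2.

For every arm and every fixed $y$,

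$$
m_a(y)\sigma_a^2\ge\frac{c\,\sigma_a^2}{\Delta_a+x_T(y)}\to\infty ;
$$

for arm 1, the ratio is at least of order $c^{1/3}$. Proposition 2.1, monotonicity of $m_a$ and tightness of $Y_T$ now give (1.1).

*The limit law.* Put $S(r)=\sum_j\beta_j/(\delta_j+r)^2$. For fixed $r>0$, let $y_T(r)=(T-N(rh))/\kappa$. By (B.2), $y_T(r)\to t_0-S(r)$. At $y=y_T(r)$ and for large $T$,

$$
w_{1,T}^2=\frac{\sigma_1^2rh}c=\frac r{c^2T},\qquad w_{2,T}^2=\frac{1+o(1)}{c^2T}.
$$

Hence $\omega_T(y_T(r))\to(1+r)^{-1/2}$.

Let $t_T$ be the function that Lemma 3.2 associates with $\omega_T$. If $0<r<\cot^2s<r'$, then eventually $y_T(r)\le t_T(s)\le y_T(r')$. Since $S$ is continuous,

$$
t_T(s)\to t(s):=t_0-S(\cot^2s),\qquad 0<s<\pi/2 .
$$

By Theorem 3.1 and dominated convergence, the distribution function of $W_T(u_T)$ converges to (3.1) with this $t$. For $J=0$ we have $t\equiv t_0$, which corresponds to $\omega(y)=\mathbf 1\{y<t_0\}$. This proves (ii).

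*The extremal rule.* Take $t_0=0$. To obtain $t(s)=-z\sin s$, we need $S(r)=z/\sqrt{1+r}$. The beta integral gives

$$
\frac z{\sqrt{1+r}}=\frac{2z}\pi\int_1^\infty\frac{\sqrt{\delta-1}}{(\delta+r)^2}\,d\delta .
$$

The density is positive, so finite Riemann sums of this integral have the form $S(r)$. Refining the mesh and extending the range makes them converge for every $r>0$.

By dominated convergence, the limiting error probabilities approach those given by (3.1) and (B.1) with $t(s)=-z\sin s$. These are

$$
\bar\Phi(z)+\tfrac14e^{-z^2/2}\qquad\text{and}\qquad 2\bar\Phi(z)+\frac{e^{-z^2/2}}{2\pi}\int_0^{\pi/2}\big(1-e^{-2z^2\tan^2s}\big)\,ds .
$$

Craig's formula [20] states that $\bar\Phi(x)=\pi^{-1}\int_0^{\pi/2}e^{-x^2/(2\cos^2s)}\,ds$ for $x\ge0$. Applying it with $x=2z$ proves (i). ∎

### B.5 Proof of Corollary 3.6

Fix a sequence $u_T$, and work along a regular subsequence satisfying (2.1). By (P1), (A.1) and Proposition 2.1,

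$$
\hat B_a(n_{a,T})=\{\Delta_a+x_T(Y_T)\}\{1+o_{\mathbb P}(1)\}.
$$

Hence $\hat E_T=2\|\lambda\|E_T(Y_T)\{1+o_{\mathbb P}(1)\}$.

If $E$ is finite, then $\hat E_T=O_{\mathbb P}(1)$. Thus $\hat z_\alpha=z_\alpha^*$ with probability tending to one, and Theorem 3.3(ii) applies. If $E\equiv\infty$, Lemma A.3 shows that the limit $e$ in Appendix B.2 is constant. Then $W_T(u_T)\Rightarrow N(0,1)$, and $\hat z_\alpha\ge\Phi^{-1}(1-\alpha)$ suffices.

For fixed reward laws, each suboptimal arm has $m_a=O(c)$, while $g_a=N_a$ for each optimal arm. Hence $\hat E_T/\sqrt c\xrightarrow{p}1$, which proves the last claim. ∎

## C Proofs for Section 4: One-sided bounds at finite horizons

### C.1 Monotonicity of the index

**Lemma C.1.** *On $[0,1]^n$, $\mathrm{UCB}_a(n)$ is nondecreasing in each reward.*

*Proof.* View the index as a continuous, piecewise smooth function of $X_{a,i}$. Where $\hat\sigma_{a,n}<\sqrt{c/n}$, its derivative is $1/n$. Where $\hat\sigma_{a,n}>\sqrt{c/n}$, its derivative is

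$$
\frac1n\Big\{1+\frac{\sqrt{c/n}}{\hat\sigma_{a,n}}(X_{a,i}-\bar X_{a,n})\Big\}\ge0,
$$

because $X_{a,i}-\bar X_{a,n}\ge-1$. ∎

### C.2 Tilts that depend on the counts

Let $\psi_a(t)=\log\mathbb Ee^{t(X_{a,1}-\mu_a)}$ and $\mathbf n=(n_{1,T},\dots,n_{K,T})$. A *count vector* is a vector of $K$ positive integers with sum $T$.

**Lemma C.2.** *Let $\Gamma$ be a positive deterministic function of the count vector. Suppose that $\Gamma(n)\ge\Gamma(n')/R$ whenever $R\ge1$ and $n\le Rn'$ coordinatewise. For $u\ge0$, put $t_a(n)=u_a/(n_a\Gamma(n))$. Then*

$$
\mathbb E\exp\Big\{\frac{\hat\theta_T(u)-\theta_T(u)}{\Gamma(\mathbf n)}-\sum_an_{a,T}\psi_a(t_a(\mathbf n))\Big\}\le1. \tag{C.1}
$$

*Proof.* Let $Q_a^t$ be the law of arm $a$ reweighted by $e^{t(x-\mu_a)-\psi_a(t)}$. This family is stochastically increasing in $t$. Take independent uniform variables $V_{a,i}$, and let $X^t_{a,i}\in[0,1]$ be the $V_{a,i}$-quantile of $Q_a^t$. Each $X^t_{a,i}$ is nondecreasing in $t$.

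For a count vector $n$, run the policy on the rewards $X_{a,i}^{t_a(n)}$. Let $C_n$ be the event that this run ends with counts $n$. Whether a run ends at $n$ depends only on the first $n_a$ rewards of each arm $a$. A change of measure therefore gives

$$
\mathbb P(C_n)=\mathbb E\Big[\mathbf 1\{\mathbf n=n\}\exp\sum_a\big\{t_a(n)S_{a,n_a}-n_a\psi_a(t_a(n))\big\}\Big].
$$

The left side of (C.1) is thus $\sum_n\mathbb P(C_n)$. It remains to show that the events $C_n$ are disjoint.

Suppose that $C_n$ and $C_{n'}$ both occur, with $n\ne n'$. Choose $a$ to maximize $n_a/n_a'$, and choose $b$ to maximize $n_b'/n_b$. The two vectors have the same sum, so both maxima exceed one and $a\ne b$.

With $R=n_a/n_a'$ we have $n\le Rn'$, and hence $n_a\Gamma(n)\ge n_a'\Gamma(n')$. Since $u_a\ge0$, this gives $t_a(n)\le t_a(n')$. Symmetrically, $t_b(n')\le t_b(n)$.

Let $M$ and $M'$ denote the running minima of the indices in the two runs. Then

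$$
M_a(n_a')\ \ge\ M_b(n_b)\ \ge\ M_b'(n_b)\ \ge\ M_a'(n_a')\ \ge\ M_a(n_a').
$$

The first and third inequalities are Lemma A.1(i), applied to the first and second run respectively. The other two follow from Lemma C.1 and the ordering of the tilts. The first inequality is strict if $b<a$, and the third is strict if $a<b$. Either way we have a contradiction. ∎

### C.3 Proof of Theorem 4.1

For (4.1), take $\Gamma(n)^2=(8x)^{-1}\sum_au_a^2/n_a$, which satisfies the hypothesis of Lemma C.2. Hoeffding's bound $\psi_a(t)\le t^2/8$ shows that the sum in (C.1) is at most $x$. On the event in (4.1), the first term of the exponent exceeds $2x$. Markov's inequality gives the result.

For (4.2), put

$$
s(n)^2=\sum_a\frac{u_a^2\sigma_a^2}{n_a},\qquad d(n)=\frac13\max_a\frac{u_a}{n_a},\qquad \Gamma=\frac{s}{\sqrt{2x}}+d .
$$

If $n\le Rn'$, then $s(n)\ge s(n')/\sqrt R$ and $d(n)\ge d(n')/R$. Lemma C.2 therefore applies.

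Bernstein's bound is $\psi_a(t)\le\sigma_a^2t^2/\{2(1-t/3)\}$ for $0\le t<3$. Since $t_a/3\le d/\Gamma<1$, it gives

$$
\sum_an_a\psi_a(t_a)\le\frac{s^2}{2\Gamma(\Gamma-d)}=\frac{s\sqrt{x/2}}{\Gamma}.
$$

On the event in (4.2), the exponent in (C.1) thus exceeds $(s\sqrt{x/2}+xd)/\Gamma=x$. Markov's inequality completes the proof. ∎

### C.4 Proof of Proposition 4.2

Let $W(i,j)\sim N(0,1)$ be the true-variance statistic formed from the first $i$ rewards of arm 1 and the first $j$ rewards of arm 2. Writing $l=T-k-1$ and telescoping, we obtain

$$
\mathbb P\{W_T^\circ(u)>z\}-\bar\Phi(z)=\sum_{k=1}^{T-2}\Big[\mathbb P\{n_{1,T}>k,\ W(k+1,l)>z\}-\mathbb P\{n_{1,T}>k,\ W(k,l+1)>z\}\Big].
$$

We show that each term is nonpositive.

Lemma A.1(i) does not use boundedness, and it gives $\{n_{1,T}>k\}=\{M_1(k)\ge M_2(l)\}$. Adding a constant to an arm's rewards adds the same constant to its indices. This event therefore has the form $\{D\ge V\}$, where

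$$
D=(\bar X_{1,k}-\mu_1)-(\bar X_{2,l}-\mu_2)
$$

and $V$ is a function of the residuals of the two samples about their means. For Gaussian rewards, $V$ is independent of $(D,W(k+1,l),W(k,l+1))$.

For $i\ge k$ and $j\ge l$, with $p_1=\sigma_1^2/i$ and $p_2=\sigma_2^2/j$,

$$
\operatorname{Cov}(D,W(i,j))=\frac{u_1p_1-u_2p_2}{\sqrt{u_1^2p_1+u_2^2p_2}} .
$$

The derivative in $p_1$ has the sign of $u_1^3p_1+2u_1u_2^2p_2+u_1^2u_2p_2\ge0$. By symmetry, the derivative in $p_2$ is nonpositive. Hence

$$
\operatorname{Cov}(D,W(k+1,l))\le\operatorname{Cov}(D,W(k,l+1)).
$$

Slepian's inequality [15] states that, for a Gaussian pair $(D,W)$ with fixed marginals, $\mathbb P(D\ge r,\,W>z)$ is nondecreasing in the covariance. Applying it conditionally on $V$ completes the proof. ∎

## D Probability lemmas

The following facts are from [1, Appendix D]. They concern one arm with i.i.d. rewards in $[0,1]$ whose law may depend on $T$, and we omit the arm label. The random positive integer $\tilde N$ may depend on the rewards.

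**(P1)** (Lemma D.3 and the display after its proof.) There is a deterministic $\eta_T\to0$ such that, with probability tending to one,

$$
|\mathrm{UCB}(n)-\mu-B(n)|\vee|\hat B(n)-B(n)|\le\eta_TB(n)\qquad\text{for all }n\le4T.
$$

The statement in [1] covers $n\le T$. Its proof is a union bound over dyadic blocks, and two more blocks cover $n\le4T$.

**(P2)** (Lemma D.4.) For deterministic $k\to\infty$, $\sup_{n\ge k}|\hat\sigma_n-\sigma|=O_{\mathbb P}(k^{-1/2})$.

**(P3)** (Lemma D.6.) If $\tilde N\sigma^2\xrightarrow{p}\infty$, then $\hat\sigma_{\tilde N}/\sigma\xrightarrow{p}1$.

**(P4)** (Proof of Lemma D.8, from Kolmogorov's inequality.) For an integer $k\ge4$, $0<\delta<1/2$ and $\epsilon>0$,

$$
\mathbb P\big\{|S_{\tilde N}-S_k|>\epsilon\sigma\sqrt k\big\}\le\mathbb P\big\{|\tilde N/k-1|>\delta\big\}+\frac{2\lceil\delta k\rceil}{\epsilon^2k}.
$$
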